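\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{\LARGE\textbf{Event-Triggered Impulsive Control of Fully Actuated Nonlinear Systems: Sharp Worst-Case Bounds on Actuation Delay and Sampling Period}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stabilization by impulses that act on the whole state a known constant time $\tau$ after they are ordered. The vector field lies within $\ell\|x\|$ of a known nonlinear model with one-sided Lipschitz constant $\lambda$. We let several impulses be pending at once, and apply the event trigger to a prediction computed from the model with an added Riccati gain. Under continuous event detection, every impulse map that contracts the Euclidean norm by a factor $\rho<1$ then stabilizes the system, with an explicit inter-event time, for all delays below the escape time of the Riccati equation. If only $\|f(x)\|\le L\|x\|$ is known, the condition is $L\tau<\pi/2$, whereas the scheme of Zhang and Braverman can fail at $L\tau=\ln(2-\rho)$. Under periodic detection with period $\delta$, we find the critical value of $\ell$. Below it, our scheme works for every such model. At or above it, for the model $\lambda x$ in any dimension $n\ge\lceil\tau/\delta\rceil+1$, every causal controller that orders impulses at the sampling instants fails on some time-varying plant.
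\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{mpulsive} controllers act through jumps of the state and leave the plant alone in between. In event-triggered impulsive control, a jump is ordered only when a measured quantity crosses a threshold. Stability and input-to-state stability of such loops are well studied when orders are carried out at once (see, e.g., \cite{LPC,LL}).

Zhang and Braverman \cite{ZB} allowed an \emph{actuation delay} $\tau$. Their controller orders the jump $g(x)$ when a Lyapunov function $V$ reaches $ae^{-bt}$, and then waits for its execution. They assume $\|f(x)\|\le L_1\|x\|$, $\|x+g(x)\|\le L_2\|x\|$ and $\mathrm D^+V\le\mu V$. They also assume that $V$ after the jump is at most $\varrho$ times its value at the event. If $\varrho e^{b\tau}<1$, and further inequalities confine the state to the ball where these bounds hold, \cite[Theorem~1]{ZB} gives asymptotic stability with inter-event times at least
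\begin{equation}\label{old}
\tau-\frac{\ln(\varrho e^{b\tau})}{b+\mu}.
\end{equation}
For $V=\|\cdot\|$ they obtain $\varrho=L_2+\sqrt{\tau L_1(e^{2L_1\tau}-1)/2}$, which requires $L_2<1$ and $L_1\tau<0.69$. Later work treats discrete time \cite{ZB2}, prescribed-time stabilization \cite{MM} and pinning control of networks \cite{ASZ}. The triggers of \cite{ZB2,ASZ} also keep at most one impulse pending.

Predictor feedback compensates any delay when the plant is known \cite{Kr}, also with event-triggered updates \cite{NTC}. Under model error the delay is limited, and robust redesigns are of interest \cite{KK}. For linear plants, $H_\infty$ dead-time compensators predict under a worst-case disturbance \cite{Ta,Mi}, and Riccati equations describe the states compatible with a quadratic constraint \cite{SP}. Our predictor carries these two ideas over to nonlinear models. For a linear model with continuous input, the Riccati escape time as a delay bound belongs to that theory. The question of how much uncertainty any feedback can tolerate comes from \cite{XG} and, for scalar sampled-data systems, from \cite{XuG}.

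We prove three results, all for full state measurement, full actuation and a known constant delay.
\begin{itemize}
\item[(a)] With continuous detection, the threshold of \cite{ZB} and any $g$ with $L_2<1$ tolerate all delays below a bound that does not depend on $L_2$. The bound is $\pi/(2L_1)$ without a model (for small $b$), and it tends to infinity with the accuracy of a one-sided Lipschitz model (Theorem~\ref{T1}).
\item[(b)] With periodic detection, we give a condition linking the delay, the sampling period, the decay rate and the model error (Theorem~\ref{T2}).
\item[(c)] For the model $\lambda x$ and $n\ge\lceil\tau/\delta\rceil+1$, this condition is necessary for every causal controller that orders impulses at the sampling instants. The delay bound in (a) is the best one valid in all dimensions (Theorem~\ref{T3}).
\end{itemize}

\textit{Notation}. We write $\|\cdot\|$ for the Euclidean and the induced norm, $\angle(v,w)\in[0,\pi]$ for the angle between nonzero vectors, and $\mathrm D^+$ for the upper right Dini derivative. The letter $C$ denotes positive constants that do not depend on time, $x_0$, $a$ or the particular plant.

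\section{Preliminaries}

Let $\tau>0$ and consider
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(t,x(t)), & t\ne s_k,\\
x(s_k)=x(s_k^-)+u_k, & s_k:=t_k+\tau,\\
x(0)=x_0\in\mathbb R^n.
\end{cases}
\end{equation}
The impulse $u_k$ is ordered at the event time $t_k$, where $0\le t_1<t_2<\cdots$ is a finite or infinite sequence. The function $f$ is measurable in $t$ and continuous in $x$. Solutions are right continuous. If they are not unique, our estimates apply to each of them.

\begin{assumption}\label{A1}
There are a known locally Lipschitz $f_0$ with $f_0(0)=0$, and constants $\lambda\in\mathbb R$ and $\ell>0$, such that for all $t,x,\tilde x$,
\begin{gather*}
(x-\tilde x)^T(f_0(x)-f_0(\tilde x))\le\lambda\|x-\tilde x\|^2,\\
\|f(t,x)-f_0(x)\|\le\ell\|x\|.
\end{gather*}
\end{assumption}

\begin{definition}\label{D1}
A controller with threshold $ae^{-bt}$, where $a,b>0$, \emph{stabilizes \eqref{sys} at rate $b$} if the trivial solution is Lyapunov stable and all solutions satisfy
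\begin{equation}\label{est}
\|x(t)\|\le K(\|x_0\|+a)e^{-bt},\qquad t\ge0,
\end{equation}
with $K$ independent of $x_0$, $a$ and the plant $f$ in Assumption~\ref{A1}.
\end{definition}

\begin{remark}
The growth bound of \cite{ZB} is the case $f_0=0$, $\lambda=0$, $\ell=L_1$. Suppose the bound on $f-f_0$ holds only for $\|x\|<R$, as it does there. Then the conclusions of Theorems~\ref{T1} and~\ref{T2} hold whenever $K(\|x_0\|+a)<R$. To see this, multiply $f-f_0$ by a cutoff that equals one on a slightly smaller ball. By \eqref{est}, the solution never leaves that ball.
\end{remark}

Let $q$ be a positive, piecewise continuous weight with $q$ and $1/q$ locally bounded. Let $p_t$ be the solution of
\begin{equation}\label{ric}
p'(s)=q(s)p^2+2\lambda p+\ell^2/q(s)
\end{equation}
with $p_t(t)=0$. It is positive for $s>t$, and $p_t>p_{t'}$ if $t<t'$. As long as $p_t$ is finite, the \emph{prediction made at time $t$} is the solution of
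\begin{equation}\label{pred}
Z_t'(s)=f_0(Z_t)+q(s)p_t(s)Z_t,\qquad Z_t(t)=x(t),
\end{equation}
that jumps by $u_k$ at every $s_k>t$. Put
\[
z(t)=Z_t((t+\tau)^-),\qquad W(t)=\int_t^{t+\tau}q\|Z_t\|^2\,ds.
\]
The vector $z(t)$ depends only on $x(t)$ and on the pending impulses ordered before $t$, so the controller can compute it. Between jumps, $\|x\|$ and $\|Z_t\|$ grow at exponential rates at most $\lambda+\ell$ and $\lambda+qp_t$, so neither blows up.

The next lemma shows that updating a prediction cannot increase its remaining energy.

\begin{lemma}\label{L1}
Let Assumption~\ref{A1} hold.

(i) Let $p>\tilde p$ solve \eqref{ric} on an interval. Let $Z,\tilde Z$ solve the differential equation in \eqref{pred} with $p,\tilde p$ in place of $p_t$, and with the same jumps. Then
\[
\frac{d}{ds}\frac{\|Z-\tilde Z\|^2}{p-\tilde p}\le q\big(\|Z\|^2-\|\tilde Z\|^2\big).
\]

(ii) If $t<t'\le s$ and $p_t$ is finite on $[t,s]$, then
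\begin{equation}\label{key}
\frac{\|Z_{t'}(s)-Z_t(s)\|^2}{p_t(s)-p_{t'}(s)}+\int_{t'}^s q\|Z_{t'}\|^2\le\int_t^s q\|Z_t\|^2.
\end{equation}
The numerator is unchanged if both terms are replaced by their left limits, where $Z_s(s^-):=x(s^-)$.
\end{lemma}

\begin{proof}
In each difference below the jumps cancel, so the difference is absolutely continuous.

(i) We have
\begin{align*}
2(Z-\tilde Z)^T(pZ-\tilde p\tilde Z)&=(p+\tilde p)\|Z-\tilde Z\|^2\\
&\quad+(p-\tilde p)(\|Z\|^2-\|\tilde Z\|^2).
\end{align*}
With $\gamma=2\lambda+q(p+\tilde p)$, it follows that
\[
(\|Z-\tilde Z\|^2)'\le\gamma\|Z-\tilde Z\|^2+q(p-\tilde p)(\|Z\|^2-\|\tilde Z\|^2).
\]
Since $(p-\tilde p)'=\gamma(p-\tilde p)$, the quotient rule proves (i).

(ii) On $(t,t')$ write $D=x-Z_t$ and $p=p_t$. From $-2D^TZ_t=\|Z_t\|^2+\|D\|^2-\|x\|^2$ we get
\begin{align*}
(\|D\|^2)'&\le2\lambda\|D\|^2+2\ell\|D\|\|x\|\\
&\quad+qp(\|Z_t\|^2+\|D\|^2-\|x\|^2).
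\end{align*}
Together with \eqref{ric}, this gives
\[
\Big(\frac{\|D\|^2}{p}\Big)'\le q\|Z_t\|^2-q\Big(\|x\|-\frac{\ell\|D\|}{qp}\Big)^2\le q\|Z_t\|^2.
\]
The quotient tends to zero at the left endpoint, where $D$ grows at most linearly and $p$ at least linearly. Integrate over $(t,t')$, and add the integral of (i) over $(t',s)$ with $Z=Z_t$ and $\tilde Z=Z_{t'}$.
\end{proof}

\section{Continuous Event Detection}

Define $T(\nu,\ell)=\infty$ for $\nu\le-\ell$, and otherwise
\[
T(\nu,\ell)=\int_0^\infty\frac{d\omega}{\omega^2+2\nu\omega+\ell^2}.
\]
This equals $\arccos(\nu/\ell)/\sqrt{\ell^2-\nu^2}$ for $|\nu|<\ell$, and $\operatorname{arcosh}(\nu/\ell)/\sqrt{\nu^2-\ell^2}$ for $\nu>\ell$. In particular, $T(0,\ell)=\pi/(2\ell)$.

In this section $q(s)=e^{2\beta s}$ with $\lambda+\beta>-\ell$. The gain in \eqref{pred} is then $q(s)p_t(s)=\kappa(s-t)$, where
\begin{equation}\label{kap}
\kappa'=\kappa^2+2(\lambda+\beta)\kappa+\ell^2,\qquad\kappa(0)=0.
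\end{equation}
The function $\kappa$ escapes at time $T(\lambda+\beta,\ell)$. The controller is
\begin{equation}\label{ET1}
\begin{aligned}
t_1&=\inf\{t\ge0:\|z(t)\|\ge ae^{-bt}\},\\
t_{k+1}&=\inf\{t\ge t_k+\Gamma:\|z(t)\|\ge ae^{-bt}\},\\
u_k&=g(z(t_k)).
\end{aligned}
\end{equation}
Compared with \cite{ZB}, the prediction $z$ replaces $x$, and the pause after an event has length $\Gamma$ instead of $\tau$. Such waiting times are a standard device \cite{SF}. The issue is how long they may be.

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold, and let $\|x+g(x)\|\le\rho\|x\|$ for all $x$, with $0<\rho<1$. Let $a,b>0$ and suppose that
\begin{equation}\label{c1}
\tau<T(\lambda+b,\ell).
\end{equation}
Choose $\beta>\max\{b,-\lambda-\ell\}$ with $\tau<T(\lambda+\beta,\ell)$, any $y>0$, and
\begin{equation}\label{Gam}
0<\Gamma\le\int_{\kappa(\tau)+\rho^2y}^{\kappa(\tau)+y}\frac{d\omega}{\omega^2+2(\lambda+\beta)\omega+\ell^2}.
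\end{equation}
Then \eqref{ET1} stabilizes \eqref{sys} at rate $b$, with inter-event times at least $\Gamma$.
\end{theorem}

\begin{proof}
A suitable $\beta$ exists because $T(\cdot,\ell)$ is continuous with values in $(0,\infty]$. Events are at least $\Gamma$ apart, so solutions exist for all $t\ge0$.

Let $U(s)=\sum_{s_k\le s}u_k$. The function $Z_t-U$ solves an equation without jumps whose right side is locally Lipschitz in the state. That right side and the initial value $x(t)-U(t)$ depend continuously on $t$, so $Z_t(s)-U(s)$ is jointly continuous. Hence $W$ is continuous, and $z$ is left continuous with discontinuities only at event times. Define
\[
E(t)=W(t)+q(t+\tau)\|z(t)\|^2/y.
\]

\emph{Case I: $t\in(t_k,t_k+\Gamma]$.} We show that $E(t)\le E(t_k)$. Put $s=t+\tau$, and let $\bar p$ solve \eqref{ric} with $q\bar p=\kappa(\tau)+\rho^2y$ at $s_k$. The product $q\bar p$ obeys the differential equation in \eqref{kap}. By \eqref{Gam}, it is at most $\kappa(\tau)+y$ on $[s_k,s]$. Thus $p_{t_k}<\bar p$ is finite there, and
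\begin{equation}\label{gap}
\bar p(s)-p_t(s)\le y/q(s).
\end{equation}
No impulse occurs in $(s_k,s)$. Apply Lemma~\ref{L1}(i) on that interval with $p=\bar p$, $Z=0$ and $\tilde Z=Z_{t_k}$:
\begin{align*}
\frac{\|Z_{t_k}(s^-)\|^2}{\bar p(s)-p_{t_k}(s)}+\int_{s_k}^s q\|Z_{t_k}\|^2
&\le\frac{q(s_k)\|z(t_k)+u_k\|^2}{\rho^2y}\\
&\le q(s_k)\|z(t_k)\|^2/y.
\end{align*}
By \eqref{key},
\[
\frac{\|z(t)-Z_{t_k}(s^-)\|^2}{p_{t_k}(s)-p_t(s)}+W(t)\le W(t_k)+\int_{s_k}^s q\|Z_{t_k}\|^2.
\]
Add the two inequalities and use
\begin{equation}\label{cs}
\frac{\|v+w\|^2}{c+c'}\le\frac{\|v\|^2}{c}+\frac{\|w\|^2}{c'},\qquad c,c'>0.
\end{equation}
This yields $W(t)+\|z(t)\|^2/(\bar p(s)-p_t(s))\le E(t_k)$. The claim follows from \eqref{gap}.

\emph{Case II: $t$ lies in an interval $[0,t_1]$ or $[t_k+\Gamma,t_{k+1}]$ of positive, possibly infinite, length.} Here $\|z(t)\|\le ae^{-bt}$. For $t'$ slightly larger than $t$, \eqref{key} gives
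\[
W(t')\le W(t)+\int_{t+\tau}^{t'+\tau}q\|Z_t\|^2.
\]
So, except at the right endpoint,
\[
\mathrm D^+W(t)\le q(t+\tau)\|z(t)\|^2\le Ca^2e^{2(\beta-b)t}.
\]
Therefore $E(t)$ exceeds the value of $E$ at the left endpoint by at most $Ca^2e^{2(\beta-b)t}$.

We have $E(0)\le C\|x_0\|^2$. Since events are $\Gamma$ apart, $\sum_{t_k\le t}e^{2(\beta-b)t_k}\le Ce^{2(\beta-b)t}$. The two cases together give
\[
E(t)\le C(\|x_0\|+a)^2e^{2(\beta-b)t},\qquad t\ge0.
\]
Next, \eqref{key} with $t'=s=t+\tau$ reads
\[
q(t+\tau)\|x((t+\tau)^-)-z(t)\|^2\le\kappa(\tau)W(t).
\]
By \eqref{cs}, $q(t+\tau)\|x((t+\tau)^-)\|^2\le(\kappa(\tau)+y)E(t)$. With right continuity, this proves \eqref{est} on $[\tau,\infty)$. On $[0,\tau)$ we have $\|x(t)\|\le e^{(\lambda+\ell)t}\|x_0\|$.

Stability follows as in \cite{ZB}. Given $\varepsilon>0$, choose $\bar t$ with $K(1+a)e^{-b\bar t}<\varepsilon$. Up to the first event, $\|x(t)\|+\|z(t)\|\le Ce^{(\lambda+\ell)t}\|x_0\|$. For small $\|x_0\|\le1$, there is thus no event in $[0,\bar t]$, and $\|x\|<\varepsilon$ on that interval. After $\bar t$, \eqref{est} applies.
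\end{proof}

\begin{remark}
Take $f(x)=Lx$ and $g(x)=-(1-\rho)x$. The scheme of \cite{ZB} gives $x(s_k)=(e^{L\tau}-1+\rho)x(t_k)$, so it fails once $L\tau\ge\ln(2-\rho)$. No analysis of that scheme in terms of $L_1=L$ and $L_2=\rho$ alone can pass this value, which tends to zero as $\rho\to1$. From the same two constants, Theorem~\ref{T1} allows every $L\tau<\pi/2$ for small $b$. If $g(x)=-x$, let $\rho\to0$ with $y=1/\rho$. Then every pair with $\tau+\Gamma<T(\lambda+b,\ell)$ is attainable.
\end{remark}

\begin{remark}
Theorem~\ref{T1} does not contain every case of \cite[Theorem~1]{ZB}. That result admits general Lyapunov functions, and impulse maps that contract only with the help of the flow. We use the Euclidean norm, or any inner-product norm after a change of coordinates. Our controller must also store the pending impulses.
\end{remark}

\section{Periodic Event Detection}

Now the state is measured only at the times $j\delta$, $j=0,1,\dots$. The controller is
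\begin{equation}\label{ET2}
\{t_k\}=\{j\delta:\|z(j\delta)\|\ge ae^{-bj\delta}\},\qquad u_k=-z(t_k).
\end{equation}
The best weight $q$ comes from a geometric problem. For nonzero vectors, let
\[
d(v,w)=\sqrt{\angle(v,w)^2+\ln^2(\|w\|/\|v\|)}.
\]
This is the distance for the metric $\|dv\|/\|v\|$, whose geodesics are planar logarithmic spirals. Put
\[
m=\lceil\tau/\delta\rceil,\qquad r_1=\tau-(m-1)\delta,\qquad r_2=\delta-r_1,
\]
and $S(v_0,\dots,v_m)=(v_1,\dots,v_m,0)$. Define
\begin{equation}\label{ls}
\ell^*(\nu,\tau,\delta)=\min_{v,w}\max\Big\{\frac{d(v,e^{\nu r_1}w)}{r_1},\frac{d(w,e^{\nu r_2}Sv)}{r_2}\Big\}.
\end{equation}
The minimum is over $v,w\in\mathbb R^{m+1}$ with $w_m=0$, $w\ne0$ and $Sv\ne0$. If $r_2=0$, we set $w=Sv$ and omit the second entry. By the triangle inequality, $\ell^*$ is $1$-Lipschitz in $\nu$.

\begin{lemma}\label{L2}
The minimum \eqref{ls} is attained and positive. There are a positive, $\delta$-periodic, piecewise exponential function $q_0$ and continuous, piecewise smooth functions $\varphi,\xi$ on $[0,\tau+\delta]$ such that
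\begin{equation}\label{ham}
\varphi'=-\nu\varphi-q_0\xi,\qquad\xi'=\nu\xi+(\ell^*)^2\varphi/q_0,
\end{equation}
$\xi(0)=\varphi(\tau+\delta)=0$, and $\varphi>0$ on $[0,\tau+\delta)$. With $\varphi$ extended by zero, the vector $P(s)=(\varphi(s+j\delta))_{j=0}^m$ satisfies $\|P'+\nu P\|=\ell^*\|P\|$ on $[0,\delta]$.
\end{lemma}

\begin{proof}
By scaling, let $\|v\|=1$. On a sublevel set, $\|w\|$ and $\|Sv\|$ are bounded above and away from zero, so a minimizer exists. The value zero would force $Sv=e^{-\nu\delta}v$, which is impossible because $S$ is nilpotent. Taking absolute values of the entries preserves norms and does not increase angles. We may therefore assume $v,w\ge0$. The angles are then at most $\pi/2$, so the squared distances are smooth near the minimizer.

Let $P$ run from $v$ to $w$ on $[0,r_1]$, and from $w$ to $Sv$ on $[r_1,\delta]$, so that $e^{\nu s}P(s)$ is a shortest geodesic of constant speed on each piece. If $r_2=0$, ignore the second piece throughout. Identify a plane through the origin containing piece $i$ with $\mathbb C$. Then
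\[
P'+\nu P=-\zeta_iP,
\]
where $\zeta_i\in\mathbb C$ is constant and $|\zeta_i|$ is the $i$th entry in \eqref{ls}. Each piece lies in the cone spanned by its endpoints. Hence $\varphi(s+j\delta):=P_j(s)$ is continuous and nonnegative, and it vanishes from $m\delta+r_1=\tau+\delta$ on.

Let $F_i=r_i|\zeta_i|^2/2$, viewed as a function of $(v,w)$. We use the first-order condition for a minimum of a maximum. It gives $c_1,c_2\ge0$, not both zero, such that $c_1F_1+c_2F_2$ is stationary and $c_i=0$ unless $|\zeta_i|=\ell^*$. On piece $i$ set
\[
X=c_i\zeta_iP/\|P\|^2,\qquad\xi(s+j\delta)=X_j(s).
\]
In complex notation, $\zeta_ir_i=\log(P_{\rm start}/P_{\rm end})-\nu r_i$. So the gradients of $c_iF_i$ with respect to the two endpoints are $X_{\rm start}$ and $-X_{\rm end}$. Their components normal to the plane vanish by symmetry. The free variables are the values of $\varphi$ at $0$ and at the junctions inside $(0,\tau+\delta)$. Stationarity therefore says that $\xi(0)=0$ and that $\xi$ is continuous on $[0,\tau+\delta]$.

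If one $c_i$ were zero, these conditions would give $X=0$ at the start of the other piece. This is impossible, since that piece has a positive multiplier and $|\zeta|=\ell^*>0$. So $c_i>0$ and $|\zeta_i|=\ell^*$ on both pieces. Put $q_0=\|P\|^2/c_i$ and extend it periodically. Then $P'=-\nu P-q_0X$. Since $X=c_i\zeta_i/\overline P$,
\[
X'=(\nu+\bar\zeta_i)X=\nu X+(\ell^*)^2P/q_0.
\]
This is \eqref{ham}.

Finally, suppose $\varphi$ vanishes at a point of $[0,\tau+\delta)$. Then $\xi$ vanishes there too. At $0$ this is known, and at an interior point $\varphi$ would otherwise change sign. The solution of \eqref{ham} would then be trivial, contrary to $v\ne0$.
\end{proof}

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold, let $a,b,\delta>0$, and suppose that
\begin{equation}\label{c2}
\ell<\ell^*(\lambda+b,\tau,\delta).
\end{equation}
Take $q_0$ from Lemma~\ref{L2} with $\nu=\lambda+b$. Let $q(s)=e^{2\beta s}q_0(s)$, with $\beta>b$ sufficiently close to $b$. Then \eqref{ET2} is well defined and stabilizes \eqref{sys} at rate $b$, with inter-event times at least $\delta$.
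\end{theorem}

\begin{proof}
We begin with a Sturm comparison. Let $(\tilde\varphi,\tilde\xi)$ solve \eqref{ham} with $\ell$ in place of $\ell^*$, starting from $(1,0)$. Then
\[
(\xi\tilde\varphi-\tilde\xi\varphi)'=\big((\ell^*)^2-\ell^2\big)\varphi\tilde\varphi/q_0.
\]
At a first zero of $\tilde\varphi$ in $(0,\tau+\delta]$, integration would give $-\tilde\xi\varphi>0$. But $\tilde\xi\ge0$ up to that zero, and $\varphi\ge0$. Hence $\tilde\varphi>0$ on $[0,\tau+\delta]$.

This remains true when $\nu$ is replaced by $\lambda+\beta$, with $\beta$ close to $b$. After that replacement, substitution in \eqref{ric} shows that
\[
p_{j\delta}(s)=e^{-2\beta s}(\tilde\xi/\tilde\varphi)(s-j\delta).
\]
So $p_{j\delta}\le Ce^{-2\beta s}$ and $qp_{j\delta}\le C$ on $[j\delta,(j+1)\delta+\tau]$.

Whether or not $j\delta$ is an event time, \eqref{ET2} gives $\|Z_{j\delta}(j\delta+\tau)\|\le ae^{-bj\delta}$. No further impulse occurs in $G_j=[j\delta+\tau,(j+1)\delta+\tau)$, so $\|Z_{j\delta}\|\le Cae^{-bj\delta}$ on $G_j$. Let
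\[
M_j=\int_{j\delta}^{(j+1)\delta+\tau}q\|Z_{j\delta}\|^2.
\]
By \eqref{key},
\[
W((j+1)\delta)\le M_j\le W(j\delta)+Ca^2e^{2(\beta-b)j\delta}.
\]
Since $W(0)\le C\|x_0\|^2$, summation gives $M_j\le C(\|x_0\|+a)^2e^{2(\beta-b)j\delta}$. For $s\in G_j$, \eqref{key} with $t'=s$ now yields
\[
\|x(s)-Z_{j\delta}(s)\|^2\le p_{j\delta}(s)M_j\le C(\|x_0\|+a)^2e^{-2bs}.
\]
This proves \eqref{est} on $[\tau,\infty)$. The interval $[0,\tau)$ and stability are handled as in Theorem~\ref{T1}.
\end{proof}

\begin{remark}\label{Rone}
For $\delta\ge\tau$, condition \eqref{c2} is explicit. Let
\[
\varrho^*=e^{\lambda\tau}\max\{\operatorname{Im}e^{\zeta\tau}:\zeta\in\mathbb C,\ |\zeta|\le\ell\}.
\]
Here $m=1$, and we may take $w=(1,0)$ and $v_1>0$. The first entry in \eqref{ls} is at most $\ell$ exactly when $v_0+iv_1=e^{(\nu+\zeta)\tau}$ with $|\zeta|\le\ell$. This allows precisely the values $v_1\in(0,\varrho^*e^{b\tau}]$. The second entry requires $e^{-(\nu+\ell)r_2}\le v_1\le e^{-(\nu-\ell)r_2}$. Hence \eqref{c2} is equivalent to
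\begin{equation}\label{one}
\varrho^*e^{b\tau}e^{(b+\lambda+\ell)(\delta-\tau)}<1.
\end{equation}
When $b+\lambda+\ell>0$, this says that $\delta$ is below the bound \eqref{old} with $\mu=\lambda+\ell$ and $\varrho=\varrho^*$. Thus \eqref{c2} extends that bound to several pending impulses.
\end{remark}

\begin{remark}\label{Rnum}
The simple condition $\tau+\delta<T(\nu,\ell)$, with $\nu=\lambda+b$, implies \eqref{c2}. Indeed, let $\kappa$ solve \eqref{kap} with $\beta=b$. Then $(\kappa\varphi^2)'\ge\ell^2\varphi^2-(\varphi'+\nu\varphi)^2$. Integration over $[0,\tau+\delta]$ gives $\ell\le\ell^*$, and the inequality is strict because the condition is open in $\ell$.

For $\nu=0$ and $\tau=m\delta$, we get
\[
\ell^*\tau=m\min_vd(v,Sv)\ge\frac{m}{m+1}\cdot\frac\pi2.
\]
Numerically, $\ell^*\tau\approx0.82$, $1.07$ and $1.19$ for $m=1,2,3$.
\end{remark}

\section{Sharpness of the Conditions}

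In this section $f_0(x)=\lambda x$. A \emph{causal controller} is any deterministic rule whose orders up to time $t$ are determined by $x|_{[0,t]}$. It must place finitely many orders in bounded intervals along every trajectory with $\|\dot x-\lambda x\|\le\ell\|x\|$ between impulses. No continuity and no bound on memory or impulse size is required.

\begin{theorem}\label{T3}
Let $b\ge0$, $\nu=\lambda+b$ and $x_0\ne0$. Fix a causal controller, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] its event times are multiples of $\delta$, $n\ge\lceil\tau/\delta\rceil+1$, and $\ell\ge\ell^*(\nu,\tau,\delta)$;
\item[(b)] its event times are at least $\delta\ge\tau$ apart, $n\ge2$, and $\ell\ge\ell^*(\nu,\tau,\delta)$;
\item[(c)] $\tau>T(\nu,\ell)$ and $n\ge n_0$, where $n_0$ depends only on $\nu,\ell,\tau$.
\end{itemize}
Then there is a piecewise continuous $A(t)$ with $\|A(t)-\lambda I\|\le\ell$ such that $e^{bt}x(t)\not\to0$ for the plant $f(t,x)=A(t)x$.

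If moreover $n\ge3$, then in case (c), and in case (a) with $\ell>\ell^*$, the quantity $\sup_te^{bt}\|x(t)\|$ is unbounded over the autonomous, globally Lipschitz plants that satisfy Assumption~\ref{A1}.
\end{theorem}

\begin{proof}
\emph{Case (b).} By Remark~\ref{Rone}, \eqref{one} fails. Since $\varrho^*<e^{(\lambda+\ell)\tau}$, this implies $\nu+\ell>0$. Use $A=(\lambda+\ell)I$ while no impulse is pending. At $t_k$, identify a plane through $0$ and $x(t_k)$ with $\mathbb C$, and let $\zeta$ attain the maximum in $\varrho^*$. On $[t_k,s_k)$, let $A-\lambda I$ act on this plane as $\zeta$ or as $\bar\zeta$, and as zero on its orthogonal complement.

The two resulting values of $x(s_k)$ are $2\varrho^*\|x(t_k)\|$ apart. One of them therefore has norm at least $\varrho^*\|x(t_k)\|$, and we choose it. Then $e^{bt_k}\|x(t_k)\|$ is positive and nondecreasing in $k$. If there are only finitely many events, $e^{bt}\|x(t)\|$ eventually increases.

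\emph{A profile for cases (a) and (c).} We find numbers $0<h<H\le Nh$, with an integer $N\le n$, and a function $\varphi$ that is positive on $[0,H)$ and zero from $H$ on. They will have two properties:
\begin{itemize}
\item[(P1)] $P(s)=(\varphi(s+jh))_{j=0}^{N-1}$ satisfies $\|P'+\nu P\|\le\ell\|P\|$ on $[0,h]$;
\item[(P2)] every impulse executed in $I_j=[jh,jh+H)$ is ordered at or before time $jh$.
\end{itemize}
In case (a), take $h=\delta$, $H=\tau+\delta$, $N=m+1$, and $\varphi$ from Lemma~\ref{L2}.

In case (c), take $H=\tau$, so that (P2) is automatic. The function $T(\nu,\cdot)$ increases continuously to infinity as its argument decreases to $\max\{0,-\nu\}$. So $\tau=T(\nu,\ell')$ for some $\ell'<\ell$. Solve \eqref{ham} from $(1,0)$ with $q_0=1$ and $\ell'$ in place of $\ell^*$. The ratio $\xi/\varphi$ solves a Riccati equation with escape time $\tau$, so $\tau$ is the first zero of $\varphi$. Integrating $(\varphi\xi)'=\ell'^2\varphi^2-\xi^2$ gives
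\[
\int_0^\tau(\varphi'+\nu\varphi)^2=\ell'^2\int_0^\tau\varphi^2.
\]
With $h=\tau/N$, the quantities $h\|P'+\nu P\|^2$ and $h\|P\|^2$ are Riemann sums of these two integrals, and they converge uniformly in $s$. Hence (P1) holds strictly for some $N=n_0\ge2$.

\emph{The time-varying plant.} Take $N$ orthonormal vectors and repeat them periodically as $e_j$, $j\in\mathbb Z$, with $e_{-1}=x_0/\|x_0\|$. For $t\in I_j$ with $t\ge0$, put $\varphi_j(t)=e^{bt}\varphi(t-jh)$ and
\[
J_j(t)=\varphi_j(t)e_j^Tx(t)+\sum_{s_k\in I_j,\ s_k>t}\varphi_j(s_k)e_j^Tu_k.
\]
At an impulse, the jumps of the two terms cancel. So $J_j$ is continuous, it tends to zero at the right end of $I_j$, and
\begin{equation}\label{dJ}
\dot J_j=\dot\varphi_je_j^Tx+\varphi_je_j^T\dot x.
\end{equation}
By (P2), the value of $J_j$ at time $\max\{jh,0\}$ is determined by the trajectory up to that time. At that time, choose $\epsilon_j=\pm1$ so that $\epsilon_jJ_j\ge0$. Define
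\[
\psi(t)=\sum_{j:\,t\in I_j}\epsilon_j\varphi_j(t)e_j,\qquad\Psi(t)=\sum_{j:\,t\in I_j}\epsilon_jJ_j(t),
\]
and
\[
A(t)=\lambda I-\psi(\dot\psi+\lambda\psi)^T/\|\psi\|^2.
\]
This determines the signs, the plant and the trajectory successively on the intervals $[jh,(j+1)h)$. The vectors $e_j$ occurring in $\psi(t)$ are orthonormal, so (P1) gives $\|A-\lambda I\|\le\ell$. Also, $A^T\psi=-\dot\psi$.

Terms enter $\Psi$ with nonnegative values and leave it with value zero. By \eqref{dJ},
\begin{equation}\label{low}
\Psi(t)\ge\Psi(0)+\int_0^t\psi^T(\dot x-Ax)\,ds.
\end{equation}
By (P2), $I_{-1}$ contains no impulse, so $\Psi(0)\ge\varphi(h)\|x_0\|>0$. On the other hand, integrate \eqref{dJ} from $t$ to the end of $I_j$ and use $\|\dot x\|\le(|\lambda|+\ell)\|x\|$. This gives
\begin{equation}\label{up}
\Psi(t)\le C\sup_{t\le s<t+H}e^{bs}\|x(s)\|.
\end{equation}
For $\dot x=Ax$, \eqref{low} and \eqref{up} show that $e^{bt}x(t)\not\to0$.

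\emph{Autonomous plants.} Now (P1) is strict. We may therefore use some $b'<b$ in place of $b$ in $\varphi_j$ and still have $\sup_t\|A-\lambda I\|<\ell$. Call a pair $(x,w)$ \emph{admissible} if $\|w-\lambda x\|<\ell\|x\|$. The admissible pairs form an open set that is convex in $w$.

Fix $\bar t>0$. We construct a trajectory on $[0,\bar t+H]$ that receives the controller's impulses, with the signs chosen as before, such that:
\begin{itemize}
\item $(x,\dot x)$ is admissible and $\int\|\psi\|\|\dot x-Ax\|\le\Psi(0)/2$;
\item its closed arcs between nonzero jumps are pairwise disjoint, injective, $C^1$ and piecewise smooth, with nonzero velocity.
\end{itemize}
Cut time at the impulses, and at a fixed grid of mesh less than $\tau$ that contains all points $jh$ and $jh+H$. At the start of a piece $[s,s']$, we know $s'$, the matrix $A$ on the piece, and the jump $u$ at $s'$, which may be zero. If there was no jump at $s$, let $w_0$ be the final velocity of the previous piece. After a jump, or at $s=0$, let $w_0\ne0$ be any admissible velocity. Solve
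\[
\dot{\bar x}=A(t)\bar x+\chi(t)\big(w_0-A(s)x(s)\big),\qquad\bar x(s)=x(s),
\]
where $\chi$ is smooth, $0\le\chi\le1$ and $\chi(s)=1$. Put $x(t)=\bar x(t)+(t-s)^2\eta$ with $\eta\in\mathbb R^n$. If the support of $\chi$ is short and $\eta$ is small, this piece is admissible by openness and convexity. Its contribution to the integral can be made as small as we wish.

The following coincidences must be avoided:
\begin{itemize}
\item the piece meets itself, or meets an earlier piece at a time $t>s$;
\item its velocity vanishes;
\item $u\ne0$, and $x(s'^-)+u$ is zero or lies on a piece drawn so far.
\end{itemize}
Each of these equations can be solved for $\eta$ as a locally Lipschitz function of at most two time variables. Since $n\ge3$, the excluded values of $\eta$ form a null set. This completes the construction.

The union of the finitely many arcs is compact, and on it $\dot x-\lambda x$ is a Lipschitz function of position. Extend this function to a Lipschitz map $F$ on $\mathbb R^n$. Take a compactly supported Lipschitz cutoff $0\le\theta\le1$ that equals one on the arcs and vanishes outside the open set $\{\|F(x)\|<\ell\|x\|\}$. Then $f(x)=\lambda x+\theta(x)F(x)$ is globally Lipschitz and satisfies Assumption~\ref{A1}. By uniqueness and causality, its closed loop reproduces the trajectory. Now \eqref{low} and \eqref{up}, with $b'$ in place of $b$, give
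\[
\sup_te^{bt}\|x(t)\|\ge e^{(b-b')\bar t}\,\Psi(0)/(2C).
\]
Since $\bar t$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}
Let $f_0=\lambda x$ and $n\ge\lceil\tau/\delta\rceil+1$. By Theorems~\ref{T2} and~\ref{T3} and the continuity of $\ell^*$ in $\nu$, a causal controller with events at multiples of $\delta$ can drive all plants of Assumption~\ref{A1} to zero \emph{if and only if} $\ell<\ell^*(\lambda,\tau,\delta)$.

Case (b) with $\delta=\tau$ covers every scheme that waits for its impulse before ordering the next. For $\lambda=0$ and $n\ge2$, no such scheme passes $\ell\tau\approx0.82$. Several pending impulses are thus needed to approach $\pi/2$.
\end{remark}

\begin{remark}
Faster sampling can be strictly worse. Let $\tau/2<\delta<\tau$, and take $v=(1,e^{-\nu\delta},e^{-2\nu\delta})$ and $w=e^{\nu r_2}Sv$ in \eqref{ls}. Bounding $d$ by the length of a straight segment gives
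\[
\ell^*(\nu,\tau,\delta)\le e^{-2\nu\delta}/(\tau-\delta).
\]
On the other hand, \eqref{one} and $\operatorname{Im}e^{\zeta\tau}\le e^{\ell\tau}-1$ give
\[
\ell^*(\nu,\tau,\tau)\ge\ln(1+e^{-\nu\tau})/\tau.
\]
For large $\nu$ the second value is the larger one. In particular, the restriction $\delta\ge\tau$ in case (b) cannot be dropped.
\end{remark}

\section{An Illustrative Example}

The example of \cite{ZB} is $f(x)=-x+B\sigma(x)$. Here $\sigma$ saturates each component at $\pm1$, and
\[
B=\begin{bmatrix}1.25&-3.2&-3.2\\-3.2&1.1&-4.4\\-3.2&4.4&1.0\end{bmatrix},\qquad\|B\|\le7.01.
\]
Its impulse gains vary with time and contract with $\rho=0.4$. They are covered by Theorem~\ref{T1}, whose proof uses only $\|z(t_k)+u_k\|\le\rho\|z(t_k)\|$. Take $b=0.1$. With $L_1=8.01$, the test in \cite{ZB} fails for $\tau\ge0.059$. At $\tau=0.05$ it gives the inter-event bound $0.063$.

Evaluating \eqref{c1} for three levels of knowledge gives the following delay bounds. In the last row, the true matrix may differ from $B$ by $0.07$ in norm.
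\begin{center}
\begin{tabular}{lccc}
\hline
Model $f_0$ & $\lambda$ & $\ell$ & $T(\lambda+b,\ell)$\\
\hline
$0$ & $0$ & $8.01$ & $0.194$\\
$-x$ & $-1$ & $7.01$ & $0.244$\\
$-x+B\sigma(x)$ & $6.01$ & $0.07$ & $0.844$\\
\hline
\end{tabular}
\end{center}
The first row uses the same data as \cite{ZB} and more than triples the delay. With these data, $\tau=0.05$, $\beta=0.2$ and $y=24$, condition \eqref{Gam} allows $\Gamma=0.067$.

For the second row, $\beta=1$ gives $\kappa(r)=\ell\tan\ell r$. For $\ell\tau<\pi/2$, the prediction is then the finite sum
\[
z(t)=\frac{e^{-\tau}x(t)+\sum_{t_k<t<s_k}e^{t_k-t}\cos(\ell(s_k-t))\,u_k}{\cos\ell\tau}.
\]
At $\tau=0.15$, the choice $y=5\ell$ allows $\Gamma=0.032$, so at most five impulses are pending at any time.

\section{Conclusions}

For fully actuated plants close to a one-sided Lipschitz model, triggering on a Riccati prediction raises the admissible actuation delay to $T(\lambda+b,\ell)$, for every contracting impulse map. Under periodic detection, $\ell<\ell^*$ is sufficient, and it is necessary for the model $\lambda x$ when $n\ge\lceil\tau/\delta\rceil+1$. We have not determined the exact limit in lower dimensions, or the best inter-event time for unrestricted event times when several impulses are pending. Partial actuation and uncertain delays also remain open.

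\end{document}
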